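\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rej}{\rho_{\mathrm{rej}}}
\newcommand{\acc}{\rho_{\mathrm{acc}}}
\newcommand{\fail}{\rho_{\mathrm{fail}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Unif}{Unif}

\title{A Sharp Test of Discrimination\\ When Benchmark and Outcome Tests Disagree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The robust outcome test of Gaebler and Goel infers discrimination when a group is both accepted less often and more successful once accepted. When these two comparisons disagree, it gives no verdict. Here we determine what the same data prove in that case. Compute one group's share of three populations: the rejected, the accepted, and the accepted who fail. If the first share lies between the other two, the groups face different decision thresholds. If the third does, they face different error rates. If the second does, they face both, and this is exactly when the robust outcome test is conclusive. These conclusions need no new assumptions, and whichever standard is not refuted is met exactly by a Gaussian model that reproduces the data. We thus obtain a test of thresholds that is strictly more powerful than the robust outcome test and cannot itself be improved. We also give the sharp lower bound on the number of people a double standard affects, and the optimal test for quasi-rational decision makers at every level of rationality.
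\end{abstract}

\section{Introduction}

Auditors of a bank, a court, or a police department often have just two numbers for each demographic group: how often its members receive a positive decision, and how often those decisions succeed. Comparing the first is a benchmark test. Comparing the second is the outcome test of \citet{becker}. Either can mislead when the groups differ in risk \citep{ayres,simoiu}. \citet{gg} showed, however, that the two cannot mislead at once, provided the groups' risk distributions have the monotone likelihood ratio property (MLRP). Their \emph{robust outcome test} concludes that a group faces a higher lending threshold if it receives loans less often and repays them more often.

Frequently the two tests disagree. They did so for roughly two in five of the California police agencies studied by \citet{gg}, and for 42 of the 100 North Carolina departments in the Black--White comparison of \citet{simoiu}. It is natural to suppose that nothing can then be learned, since a more creditworthy group should both borrow more and repay more.

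Table~\ref{tab:example} suggests otherwise. Group 1 has the higher lending rate (52\% vs.\ 50\%) and the higher repayment rate (85\% vs.\ 75\%), so the robust outcome test is silent. Suppose, though, that the bank uses one threshold, and that group 1 is increasingly common at higher levels of creditworthiness. Every borrower who defaulted once looked more creditworthy than every rejected applicant. Group 1 should therefore be at least as common among defaulters as among the rejected. In fact it makes up 38\% of the former and 49\% of the latter.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & Applied & Rejected & Accepted & Accepted and defaulted\\
\midrule
Group 0 & 1{,}000 & 500 & 500 & 125\\
Group 1 & 1{,}000 & 480 & 520 & 78\\
Share from group 1 & 50\% & 49\% & 51\% & 38\%\\
\bottomrule
\end{tabular}
\caption{\emph{A hypothetical lender for which the robust outcome test is inconclusive. Under the MLRP, no common threshold can produce these rates.}}
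\label{tab:example}
\end{table}

Most earlier efforts to sharpen outcome tests bring in more structure or more data. \citet{kpt} rely on an equilibrium model. \citet{af}, \citet{ady}, and \citet{marx} use variation across decision makers. \citet{simoiu} and \citet{pierson} fit parametric risk distributions, and \citet{ibrahim} supplement the robust outcome test with outcomes for rejected cases. A second literature defines discrimination by unequal \emph{error rates} rather than unequal thresholds \citep{hardt}. Error rates depend on how the rejected would have fared, and so they too are usually recovered with extra information, such as randomly assigned judges \citep{adh} or rich covariates \citep{coston}. Fairness criteria of these kinds are known to conflict \citep{chouldechova,kmr,corbett}. Closest to our setting, \citet{camp} shows that under the MLRP a calibrated score produces unequal error rates for groups with different base rates. Such results say that some standard must fail, but do not tell an auditor who sees only decision and outcome rates which one has.

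Here we show that the order of the three shares in Table~\ref{tab:example} settles that question as far as it can be settled. Barring ties, a conclusive robust outcome test refutes both equal thresholds and equal error rates. An inconclusive one refutes exactly one of them, and the middle share says which. In particular, the robust outcome test is not the most powerful test of thresholds under its own assumptions. The most powerful one replaces the lending rate with the number of \emph{defaults per rejection}. It remains optimal even if risks are known to come from an equal-variance Gaussian model, and it yields a sharp lower bound on the number of people affected. For noisy decision makers, we find the optimal test at each level of rationality. These tests run from the robust outcome test at one extreme to ours at the other.

\section{Statistical Guarantees}
\label{sec:main}

\subsection{Formal Setup}

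We use the model of \citet{gg} and the language of lending. An applicant has a group $G\in\{0,1\}$, receives a decision $D\in\{0,1\}$, and has an outcome $Y\in\{0,1\}$ indicating whether they would repay a loan. The lender sees information $X$, which includes $G$, and computes $R=\Pr(Y=1\mid X)$. We write $F_g$ for the distribution of $R$ in group $g$ and $\E_g$ for expectation under $F_g$. Until Section~\ref{sec:general}, decisions follow threshold rules, $D=\one(R\ge t_G)$. The MLRP is the condition that $\Pr(G=1\mid R=r)$ is monotone in $r$, in either direction.

The analyst knows only the \emph{record}
\[
n_g=\Pr(D=0\mid G=g),\quad m_g=\Pr(D=1,Y=0\mid G=g),\quad s_g=\Pr(D=1,Y=1\mid G=g),
\]
for $g\in\{0,1\}$. We assume all six entries are positive. The record carries the same information as the decision rates $a_g=m_g+s_g$ and the outcome rates $o_g=s_g/a_g$. Define
\[
\rej=\frac{n_1}{n_0},\qquad \acc=\frac{a_1}{a_0},\qquad \fail=\frac{m_1}{m_0}.
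\]
By Bayes' rule, these ratios are ordered in the same way as group 1's shares of the rejected, the accepted, and the defaulters. The two classical tests each compare a pair of them:
\[
a_1<a_0\iff\acc<\rej,\qquad\qquad o_0<o_1\iff\fail<\acc.
\]
Our results come from the remaining comparison, between $\fail$ and $\rej$.

We consider two standards of equal treatment. The lender has \emph{equal thresholds} if $t_0=t_1$. Writing $q_g(y)=\Pr(D=1\mid Y=y,G=g)$, the lender has \emph{equal error rates} if $q_0(y)=q_1(y)$ for both values of $y$. The record determines neither $t_g$ nor $q_g(y)$.

To show that a standard cannot be refuted, we use a familiar parametric family. In a \emph{Gaussian model}, $X=(G,Z)$, where $Z\mid Y=y,G=g\sim\mathcal N(\delta y,1)$ for a single $\delta>0$. Only the base rates $p_g=\Pr(Y=1\mid G=g)$ and the thresholds may differ between groups. The $F_g$ are then the discriminant distributions of \citet{pierson}. We check below that they have positive densities and satisfy the MLRP.

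\begin{thm}
\label{thm:main}
Suppose that decisions follow threshold rules and that the MLRP holds. Suppose the three ratios are distinct, and label the groups so that $o_0<o_1$. Then exactly one of the following cases occurs.
\begin{enumerate}
\item[\textup{(A)}] $\fail<\acc<\rej$. Then $t_0<t_1$, and $q_1(y)<q_0(y)$ for some $y$.
\item[\textup{(B)}] $\fail<\rej<\acc$. Then $t_0<t_1$. The same record is produced by a Gaussian model with equal error rates.
\item[\textup{(C)}] $\rej<\fail<\acc$. Then $q_0(y)<q_1(y)$ for some $y$. The same record is produced by Gaussian models with each of $t_0<t_1$, $t_0=t_1$, and $t_0>t_1$.
\end{enumerate}
The inequalities between error rates in \textup{(A)} and \textup{(C)} hold without the MLRP.
\end{thm}

The robust outcome test is conclusive exactly in case (A), and the inequality $t_0<t_1$ there is due to \citet{gg}. Cases (A) and (B) together give what we call the \emph{sharp outcome test}:
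\begin{equation}
\label{eq:sharp}
o_0<o_1\quad\text{and}\quad\frac{m_1}{n_1}<\frac{m_0}{n_0}\qquad\Longrightarrow\qquad t_0<t_1.
\end{equation}
That is, a group that repays more often and has fewer defaults per rejection faces a higher threshold. Ties aside, any rule that infers unequal thresholds from a record on which this test is silent must be wrong in some Gaussian model, by case (C). Strengthening the MLRP therefore cannot produce a better test, unless the stronger assumption excludes some Gaussian models.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

For non-negative functions $u$ and $v$, write $u\preceq v$ if
\[
u(r)\,v(r')\ge u(r')\,v(r)\qquad\text{for all } r<r'.
\]
This says that $v/u$ is non-decreasing, in a form that allows zeros. If $u\preceq v$ and $\tilde u\preceq\tilde v$, then $u\tilde u\preceq v\tilde v$. Write $F_0\preceq F_1$ if the distributions have densities $f_0\preceq f_1$ with respect to some measure $\nu$. Taking $\nu$ to be the law of $R$ and $f_g(r)=\Pr(G=g\mid R=r)/\Pr(G=g)$, the MLRP says that $F_0\preceq F_1$ or $F_1\preceq F_0$.

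We use the simplest case of the basic composition formula \citep{karlin}.

\begin{lem}
\label{lem:comp}
If $F_0\preceq F_1$, and $u\preceq v$ are bounded and measurable, then $\E_0[v]\,\E_1[u]\le\E_0[u]\,\E_1[v]$.
\end{lem}

\begin{proof}
The right side minus the left side equals
\[
\iint_{r<r'}\bigl[f_0(r)f_1(r')-f_0(r')f_1(r)\bigr]\bigl[u(r)v(r')-u(r')v(r)\bigr]\,d\nu(r)\,d\nu(r')\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $o_0<o_1$, we have $\fail<\acc$, and the three cases are the three possible positions of $\rej$. Let $d_g(r)=\one(r\ge t_g)$.

\medskip\noindent\emph{Step 1: Thresholds.}
We assume $t_1\le t_0$ and show that $\rej\le\fail$, which rules out (A) and (B). The assumption gives $d_0\le d_1$ and $d_1\preceq d_0$.

As in \citet{gg}, the outcome rates fix the direction of the MLRP. If $F_1\preceq F_0$, then $f_1d_1\preceq f_0d_0$. Up to constants, these are the densities of $R$ among accepted applicants. Applying Lemma~\ref{lem:comp} to them with $u=1$ and $v=r$ gives $o_1\le o_0$, a contradiction. Hence $F_0\preceq F_1$.

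Now take $u=1-d_0$ and $v=(1-r)d_0$. Then $u\preceq v$, because $u(r')v(r)=0$ whenever $r<r'$. Since $d_0\le d_1$, we have $n_1\le\E_1[u]$ and $\E_1[v]\le m_1$. By Lemma~\ref{lem:comp},
\begin{equation}
\label{eq:key}
\rej\le\frac{\E_1[u]}{\E_0[u]}\le\frac{\E_1[v]}{\E_0[v]}\le\fail.
\end{equation}

\medskip\noindent\emph{Step 2: Error rates.}
Let $w_g(y)=(1-q_g(y))/q_g(y)$ be the odds of rejection given $Y=y$. These are finite because $m_g,s_g>0$. Splitting the rejected by outcome gives
\begin{equation}
\label{eq:account}
n_g=m_g\,w_g(0)+s_g\,w_g(1)=m_g\,[w_g(0)-w_g(1)]+a_g\,w_g(1).
\end{equation}
Within group 0, the covariance of $D$ and $Y$ equals that of $d_0(R)$ and $R$, which is non-negative because $d_0$ is non-decreasing. Thus $w_0(0)\ge w_0(1)\ge0$. By Eq.~\eqref{eq:account}, the quantity
\[
\rho^*=\frac{m_1w_0(0)+s_1w_0(1)}{n_0}
=\frac{m_0[w_0(0)-w_0(1)]}{n_0}\,\fail+\frac{a_0w_0(1)}{n_0}\,\acc
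\]
is a weighted average of $\fail$ and $\acc$. Eq.~\eqref{eq:account} also gives
\begin{equation}
\label{eq:odds}
\frac{m_1w_1(0)+s_1w_1(1)}{m_1w_0(0)+s_1w_0(1)}=\frac{\rej}{\rho^*}.
\end{equation}
In case (A) this ratio is at least $\rej/\acc>1$, so $w_1(y)>w_0(y)$ for some $y$. In case (C) it is at most $\rej/\fail<1$, so $w_1(y)<w_0(y)$ for some $y$. This step did not use the MLRP.

\medskip\noindent\emph{Step 3: A path of Gaussian models.}
In a Gaussian model,
\[
\logit R=\logit p_G+\delta Z-\delta^2/2.
\]
Since $\Pr(Y=0\mid G,\logit R=z)=1/(1+e^z)$, the density of $\logit R$ in group $g$ is $(1-p_g)(1+e^z)$ times the $\mathcal N(\logit p_g-\delta^2/2,\delta^2)$ density. These densities are positive, and their ratio is proportional to $\exp\{z(\logit p_1-\logit p_0)/\delta^2\}$. So the MLRP holds. A threshold rule accepts when $Z\ge k_G$ for some cutoffs $k_0$ and $k_1$. Error rates are equal if $k_0=k_1$, while
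\begin{equation}
\label{eq:gap}
\logit t_1-\logit t_0=\logit p_1-\logit p_0+\delta\,(k_1-k_0).
\end{equation}

We now fit the record exactly at every $\delta$. Let $\bar\Phi$ be the standard normal survival function. For $\delta\ge0$, define $k_g=k_g(\delta)$ by
\begin{equation}
\label{eq:fit}
\frac{m_g}{\bar\Phi(k_g)}+\frac{s_g}{\bar\Phi(k_g-\delta)}=1.
\end{equation}
The left side has positive derivative in $k_g$ and ranges from $a_g<1$ to $\infty$. The solution therefore exists, is unique, and is continuous in $\delta$. Set $p_g=s_g/\bar\Phi(k_g-\delta)\in(0,1)$. Then $p_g\bar\Phi(k_g-\delta)=s_g$ and $(1-p_g)\bar\Phi(k_g)=m_g$, so for each $\delta>0$ these parameters produce the record.

\medskip\noindent\emph{Step 4: The two ends of the path.}
At $\delta=0$ we have $\bar\Phi(k_g)=a_g$ and $p_g=o_g$. There, $k_1-k_0$ has the sign of $\rej-\acc$, and the right side of Eq.~\eqref{eq:gap} is positive.

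For every $\delta$, Eq.~\eqref{eq:fit} gives $m_g\le\bar\Phi(k_g)\le a_g$, so $k_g$ stays bounded. As $\delta\to\infty$, it follows that
\begin{equation}
\label{eq:limit}
\bar\Phi(k_g-\delta)\to1,\qquad p_g\to s_g,\qquad \bar\Phi(k_g)\to\frac{m_g}{1-s_g}=\frac{m_g}{m_g+n_g}.
\end{equation}
Thus $k_1-k_0$ converges to a limit with the sign of $\rej-\fail$.

In case (B), $k_1-k_0$ passes from negative to positive. It therefore vanishes at some $\delta>0$, where error rates are equal. In case (C), $k_1-k_0$ has a negative limit, so the right side of Eq.~\eqref{eq:gap} tends to $-\infty$. Being continuous and positive at $\delta=0$, it takes positive, zero, and negative values on $(0,\infty)$.
\end{proof}

The path in Steps 3 and 4 gives a way to read Eq.~\eqref{eq:sharp}. The standard outcome test compares the thresholds we would infer if the lender's signal were almost useless. Defaults per rejection compare the thresholds we would infer if it were almost perfect. When these two extreme Gaussian models agree, so does every threshold model with the MLRP that fits the record.

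\section{Assessing Power and Magnitude}
\label{sec:magnitude}

\subsection{Power}

Case (B) is a substantial part of the space of records. Draw each $(n_g,m_g,s_g)$ independently and uniformly from the simplex. Then $a_0,o_0,a_1,o_1$ are independent, so case (A) has probability $1/2$. Case (C) occurs when $\fail$ is the median of the exchangeable ratios $\rej$, $\fail$, and $s_1/s_0$, which has probability $1/3$. Case (B) has the remaining $1/6$. By volume, the sharp outcome test thus orders the thresholds for one third of the records that the robust outcome test leaves open.

For a concrete example, let $f_0(r)=1$ and $f_1(r)=2r$ on $(0,1)$, and let $t_0=1/2$. The robust outcome test detects $t_1>t_0$ once $t_1>1/\sqrt2\approx0.707$. The sharp outcome test does so once $8t_1^3-15t_1^2+4<0$, that is, once $t_1$ exceeds about $0.635$.

\subsection{Magnitude}

\citet{gg} list as a limitation that their test does not measure the degree of discrimination. One natural measure is
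\[
e=\Pr(t_0\le R<t_1\mid G=0),
\]
the fraction of group 0 who were accepted but would have been rejected under the standard applied to group 1. It can be bounded with no further assumptions.

\begin{prop}
\label{prop:magnitude}
In cases \textup{(A)} and \textup{(B)} of Theorem~\ref{thm:main},
\[
e\ \ge\ \Delta:=m_0-m_1\max\left\{\frac{s_0}{s_1},\ \frac{1-s_0}{1-s_1}\right\}.
\]
Moreover, $\Delta$ is the infimum of $e$ over threshold models with the MLRP and positive densities that produce the record.
\end{prop}

The proof is in Appendix~\ref{app:magnitude}. The two inequalities in Eq.~\eqref{eq:sharp} are together equivalent to $\Delta>0$, so a single number gives both the test and the bound. In Table~\ref{tab:example}, $\Delta/a_0\approx7.5\%$: at least that fraction of the loans to group 0 would have been refused under group 1's threshold.

\section{Quasi-Rational Decision Makers and General Outcomes}
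\label{sec:general}

Eq.~\eqref{eq:key} relies on every borrower outranking every rejected applicant, which fails when decisions are noisy. Following \citet{gg}, we describe noisy decisions by \emph{risk-decision curves} $d_g(r)=\Pr(D=1\mid R=r,G=g)$, with $D$ independent of $Y$ given $(R,G)$.

We call the curves \emph{ordered} if, for some $g$, both $d_g\le d_{1-g}$ and $d_{1-g}\preceq d_g$. This follows from Gaebler and Goel's condition that the curves be the distribution functions of two laws with the MLRP. To see why, apply Lemma~\ref{lem:comp} to those laws with $u=\one(\,\cdot\le r)$, taking first $v=1$ and then $v=\one(\,\cdot\le r')$ for $r'>r$.

\begin{defn}[$\lambda$-Rationality]
For $\lambda\ge0$, a curve $d$ is \emph{$\lambda$-rational} if $1-d\preceq e^{-\lambda r}d$.
\end{defn}

Where $0<d<1$, this says that the log-odds of acceptance rise with slope at least $\lambda$. The $0$-rational curves are exactly the non-decreasing ones. A logistic curve $1/(1+e^{\mu(t-r)})$ is $\lambda$-rational when $\mu\ge\lambda$, and a threshold rule is $\lambda$-rational for every $\lambda$.

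\begin{thm}
\label{thm:general}
Fix $\lambda\ge0$ and a record with $o_0<o_1$, and let $\kappa=e^{-\lambda(1-o_0)}$.
\begin{enumerate}
\item Suppose the MLRP holds and the risk-decision curves are ordered and $\lambda$-rational. If
\begin{equation}
\label{eq:general}
\kappa\,\acc+(1-\kappa)\,\fail<\rej,
\end{equation}
then $d_1\le d_0$, and $d_1(R)<d_0(R)$ with positive probability.
\item If the reverse strict inequality holds, then the record is produced by risk distributions with positive densities and the MLRP, together with one $\lambda$-rational curve shared by both groups. This curve can be taken to be logistic or a threshold rule.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:general}. At $\lambda=0$, Eq.~\eqref{eq:general} is the benchmark test. So the robust outcome test \emph{is} optimal, ties aside, when decisions may be arbitrarily noisy. Every positive lower bound on rationality gives a strictly better test, and letting $\lambda\to\infty$ recovers Eq.~\eqref{eq:sharp}.

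An analyst need not choose $\lambda$ in advance. In case (B), Eq.~\eqref{eq:general} holds exactly when $\lambda$ exceeds
\[
\lambda^*=\frac1{1-o_0}\,\log\frac{\acc-\fail}{\rej-\fail}.
\]
By Theorem~\ref{thm:general}, $\lambda^*$ is the supremum of the levels of rationality compatible with a common curve. In Table~\ref{tab:example}, $\lambda^*\approx0.85$. A logistic lender that noisy would give an applicant certain to repay less than 2.4 times the odds of approval of one certain to default. By comparison, loan officers whose thresholds are logistically distributed with a standard deviation of ten percentage points have $\lambda\approx18$.

The alternative between thresholds and error rates also extends beyond binary outcomes. Let $Y$ take finitely many values in $[0,1]$, and put $R=\E[Y\mid X]$ and $o_g=\E[Y\mid D=1,G=g]$. The record now consists of $n_g$ and $c_g(y)=\Pr(D=1,Y=y\mid G=g)$, all assumed positive. Let $\rho(y)=c_1(y)/c_0(y)$.

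\begin{prop}
\label{prop:outcomes}
Suppose that decisions follow threshold rules, the MLRP holds, $Y$ is independent of $G$ given $R$, and $o_0<o_1$.
\begin{enumerate}
\item If $\rho(y)<\rej$ for some $y$, then $t_0<t_1$.
\item If $\rho(y)>\rej$ for every $y$, then $q_0(y)<q_1(y)$ for some $y$, and the record is produced by a model satisfying these assumptions with $t_0=t_1$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:outcomes}. The independence condition is automatic for binary outcomes, but is a real restriction otherwise.

\section{An Application to Traffic Stops}

We illustrate the results with the North Carolina search and hit rates published by \citet{simoiu}. Here $D=1$ is a search, and a failure is a search that finds nothing. Because being searched is a burden, it is the lower threshold, or the higher $q_g(y)$, that disadvantages a group. The published rates are rounded, and the first three rows of Table~\ref{tab:nc} pool 100 departments whose thresholds may differ. We therefore intend the calculations as a demonstration of the method.

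\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
Group 1 / group 0 & Search rates & Hit rates & $\rej$ & $\acc$ & $\fail$ & Case\\
\midrule
White / Black & 3.1\% / 5.4\% & 32\% / 29\% & 1.02 & 0.57 & 0.55 & A\\
White / Hispanic & 3.1\% / 4.1\% & 32\% / 19\% & 1.01 & 0.76 & 0.63 & A\\
White / Asian & 3.1\% / 1.7\% & 32\% / 26\% & 0.99 & 1.82 & 1.68 & C\\
Black / White (Raleigh) & 4\% / 2\% & 16\% / 13\% & 0.98 & 2.00 & 1.93 & C\\
\bottomrule
\end{tabular}
\caption{\emph{Theorem~\ref{thm:main} applied to published rates. In each row, group 1 has the higher hit rate.}}
\label{tab:nc}
\end{table}

In the first two rows the robust outcome test is already conclusive, and Proposition~\ref{prop:magnitude} adds a magnitude. Under the model, at least 9\% of searches of Black drivers and 29\% of searches of Hispanic drivers would not have met the threshold applied to White drivers. The second figure exceeds the 24\% reduction that would equalize search rates.

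In the last two rows the robust outcome test is silent, and case (C) shows that any valid test of thresholds from these rates must be silent too. The records nevertheless refute equal error rates. Raleigh is the department that \citet{simoiu} examine to explain conflicting benchmark and outcome tests. By Eq.~\eqref{eq:odds}, among either drivers with contraband or drivers without it, Black drivers there had at least $\fail/\rej\approx2$ times the odds of being searched that White drivers had. The factor exceeds 1.3 under the least favorable rounding, and it requires no assumption on the risk distributions.

\section{Discussion}

A lender confronted with disparities has two familiar defenses. It may say that it applies one bar to its best estimate of repayment, an estimate that can reflect group base rates. Or it may say that it ignores group membership and applies one cutoff to a signal that works the same way for everyone. These are the Gaussian models with $t_0=t_1$ and with $k_0=k_1$. Theorem~\ref{thm:main} shows that, ties aside, a record never supports both defenses, and that it supports exactly one whenever the benchmark and outcome tests disagree. It also gives the robust outcome test a new characterization: the test is conclusive precisely when both defenses fail. Even where the MLRP is false, a conclusive result still establishes unequal error rates.

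Several limitations remain. First, our conclusions about thresholds depend on the MLRP. The simulations of \citet{gg} concern their test, and ours may be more sensitive to departures from monotonicity. Second, the added power is one-sided. In case (B) the group with the higher threshold is accepted more often, so it must have the higher base rate, and a group-blind lender could have produced the record. Whether that counts as discrimination depends on the standard one adopts. Third, our conclusions about error rates do not say which of the two rates differs, and the other may differ in the opposite direction. Finally, we have not reanalyzed the California data, and so do not know how the inconclusive agencies divide between cases (B) and (C). Any study that reports decision and outcome rates already has what is needed to make that division.

\appendix
\section{Mathematical Appendix}

In the binary constructions below we specify only $F_g$ and the decision rule. These define a model in which $X=(G,R)$ and $Y\mid X\sim\mathrm{Bernoulli}(R)$.

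\subsection{Proof of Proposition~\ref{prop:magnitude}}
\label{app:magnitude}

\begin{proof}
By Theorem~\ref{thm:main}, $t_0<t_1$. Let $(n',m',s')$ be the entries group 0 would have under the threshold $t_1$. Then $n'=n_0+e$, $s'\le s_0$, and $m'\ge m_0-e$.

If $F_1\preceq F_0$, apply Lemma~\ref{lem:comp} with the groups exchanged, $u=(1-r)d_1$, and $v=rd_1$. This gives $s_1m'\le m_1s'\le m_1s_0$, so $e\ge m_0-m_1s_0/s_1\ge\Delta$.

If $F_0\preceq F_1$, apply it with $u=1-d_1$ and $v=(1-r)d_1$. This gives $m'n_1\le n'm_1$. Hence $(m_0-e)n_1\le(n_0+e)m_1$, which rearranges to
\[
e\ge m_0-m_1\,\frac{m_0+n_0}{m_1+n_1}=m_0-m_1\,\frac{1-s_0}{1-s_1}\ge\Delta.
\]

\medskip\noindent\emph{Sharpness when $s_0\le s_1$.}
Use the Gaussian models of Section~\ref{sec:proof}. In group 0, the threshold $t_1$ corresponds to the cutoff $k'=k_1+(\logit p_1-\logit p_0)/\delta$, and $k'-k_1\to0$ as $\delta\to\infty$. By Eq.~\eqref{eq:limit},
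\begin{align*}
e&=(1-p_0)\bigl[\bar\Phi(k_0)-\bar\Phi(k')\bigr]+p_0\bigl[\bar\Phi(k_0-\delta)-\bar\Phi(k'-\delta)\bigr]\\
&\to(1-s_0)\left[\frac{m_0}{1-s_0}-\frac{m_1}{1-s_1}\right]=\Delta.
\end{align*}

\medskip\noindent\emph{Sharpness when $s_0>s_1$.}
For small $\eta>0$, set $t_0=\eta$, $t_1=3\eta$, and $e=a_0(o_1-o_0)/(o_1-2\eta)$. Let $F_0$ put mass $n_0$ uniformly on $(0,\eta)$ and mass $e$ uniformly on $(\eta,3\eta)$. Spread the remaining mass $a_0-e$ over $(3\eta,1)$ with positive density and mean $o_1$. Since $2\eta e+(a_0-e)o_1=s_0$, this produces group 0's entries.

As $\eta\to0$, we have $e\to a_0-s_0/o_1=\Delta$, and $\gamma:=a_1/(a_0-e)\to s_1/s_0<1$. For small $\eta$ we may therefore set $F_1=\gamma F_0+(1-\gamma)\Unif(0,\eta)$. The density of $F_1$ relative to $F_0$ is a non-increasing step function, and group 1 has decision rate $a_1$ and outcome rate $o_1$.
\end{proof}

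\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}[Proof of part 1]
Suppose the conclusion fails. Because the curves are ordered, either $d_0\le d_1$ and $d_1\preceq d_0$, or else $d_0(R)=d_1(R)$ almost surely. In the second case we may replace $d_1$ by $d_0$ without changing the record, so we assume the first. As in Step 1 of Section~\ref{sec:proof}, $F_1\preceq F_0$ would give $f_1d_1\preceq f_0d_0$ and hence $o_1\le o_0$. Thus $F_0\preceq F_1$.

Let $\omega(r)=e^{-\lambda r}$. Since $d_0\le d_1$ and $1-d_0\preceq\omega d_0$, Lemma~\ref{lem:comp} gives
\begin{equation}
\label{eq:g1}
\rej\le\frac{\E_1[1-d_0]}{\E_0[1-d_0]}\le\frac{\E_1[\omega d_0]}{\E_0[\omega d_0]}.
\end{equation}
As $\omega$ is smooth, convex, and non-increasing, we can write $\omega(r)=\omega(1)+(1-r)\psi(r)$ with $\psi$ bounded, non-negative, and non-increasing on $[0,1]$. Put $v=(1-r)d_0$, so that $\omega d_0=\omega(1)d_0+\psi v$ and $\psi v\preceq v$. Using $d_0\le d_1$ and Lemma~\ref{lem:comp} again,
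\[
\E_1[d_0]\le\acc\,\E_0[d_0],\qquad
\E_1[\psi v]\le\frac{\E_1[v]}{\E_0[v]}\,\E_0[\psi v]\le\fail\,\E_0[\psi v].
\]
Substituting into Eq.~\eqref{eq:g1} yields
\[
\rej\le\kappa'\acc+(1-\kappa')\fail,\qquad\text{where}\quad\kappa'=\frac{\omega(1)\,\E_0[d_0]}{\E_0[\omega d_0]}.
\]
Jensen's inequality among the accepted members of group 0 gives $\E_0[\omega d_0]/\E_0[d_0]\ge\omega(o_0)$, so $\kappa'\le\kappa$. Since $\fail<\acc$, we obtain $\rej\le\kappa\acc+(1-\kappa)\fail$, contradicting Eq.~\eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of part 2]
If $\rej<\fail$, Steps 3 and 4 of Section~\ref{sec:proof} supply a Gaussian model with a common threshold. Otherwise, let
\[
b=\frac{\fail}{\acc}=\frac{1-o_1}{1-o_0}\in(0,1),\qquad\tau=\frac{\rej}{\acc},
\]
so that $b\le\tau<b+(1-b)\kappa$.

We first construct the distributions $Q_g$ of $R$ among accepted applicants. For small $\epsilon>0$, let $V=\Unif(1-2\epsilon,1)$ and
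\begin{align*}
Q_0&=\epsilon\Unif(0,1)+(1-\epsilon)\Unif(x-\epsilon,x+\epsilon),& x&=\frac{o_0-\epsilon/2}{1-\epsilon},\\
Q_1&=\gamma Q_0+(1-\gamma)V,&\gamma&=\frac{1-o_1-\epsilon}{1-o_0-\epsilon}\in(0,b).
\end{align*}
Each $Q_g$ has mean $o_g$ and a positive density on $(0,1)$. For small $\epsilon$, the density of $Q_1$ relative to $Q_0$ equals $\gamma$ below $1-2\epsilon$ and a larger constant above it. Hence $Q_0\preceq Q_1$. Define
\[
L(\mu)=\frac{\int e^{-\mu r}\,dQ_1}{\int e^{-\mu r}\,dQ_0}
=\gamma+(1-\gamma)\,\frac{\int e^{-\mu r}\,dV}{\int e^{-\mu r}\,dQ_0}.
\]
As $\epsilon\to0$, $Q_0$ and $V$ converge weakly to point masses at $o_0$ and $1$, and so $L(\lambda)\to b+(1-b)\kappa$. Fix a small $\epsilon$ with $L(\lambda)>\tau$ and $o_0<1-2\epsilon$. By Jensen's inequality, the last fraction above is at most $e^{-\mu(1-2\epsilon-o_0)}$, so $L(\mu)\to\gamma<\tau$ as $\mu\to\infty$. By continuity, $L(\mu)=\tau$ for some $\mu>\lambda$.

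Choose $t\in\mathbb R$ so that $a_0\int e^{\mu(t-r)}\,dQ_0=n_0$. Then $a_1\int e^{\mu(t-r)}\,dQ_1=\acc\,\tau\,n_0=n_1$. Consequently,
\[
dF_g(r)=a_g\bigl(1+e^{\mu(t-r)}\bigr)\,dQ_g(r)
\]
defines two probability distributions, with positive densities and $F_0\preceq F_1$. Apply the $\lambda$-rational curve $1/(1+e^{\mu(t-r)})$ to both groups. Group $g$ is then accepted at rate $a_g$, and its accepted members have risk distribution $Q_g$, whose mean is $o_g$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:outcomes}}
\label{app:outcomes}

\begin{proof}
For part 1, suppose $t_1\le t_0$. Repeat Step 1 of Section~\ref{sec:proof} with $v(r)=\Pr(Y=y\mid R=r)\,d_0(r)$. By the independence assumption, $\E_0[v]=c_0(y)$ and $\E_1[v]\le c_1(y)$. Eq.~\eqref{eq:key} becomes $\rej\le\rho(y)$, for every $y$.

For part 2, the analogue of Eq.~\eqref{eq:account} is $n_g=\sum_yc_g(y)w_g(y)$. Hence
\[
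\sum_yc_1(y)w_0(y)>\rej\sum_yc_0(y)w_0(y)=n_1=\sum_yc_1(y)w_1(y),
\]
so $w_0(y)>w_1(y)$ for some $y$.

To build a model with a common threshold, put $\gamma=\rej$. We have $\gamma<1$, because $\rej<\acc$ and $n_0\rej+a_0\acc=1$. The vector $h=(c_1-\gamma c_0)/(1-\gamma)$ is positive and sums to one. Its mean exceeds $o_0$, since $c_1/a_1$ is a mixture of $c_0/a_0$ and $h$ and has mean $o_1>o_0$.

Take three types of applicant. Their outcome distributions, the same in both groups, are a point mass at the smallest outcome, $(c_0-\epsilon h)/(a_0-\epsilon)$, and $h$. For small $\epsilon>0$ these are probability distributions with strictly increasing means. Give the types probabilities
\[
(n_0,\ a_0-\epsilon,\ \epsilon)\quad\text{in group 0},\qquad
(\gamma n_0,\ \gamma(a_0-\epsilon),\ \gamma\epsilon+1-\gamma)\quad\text{in group 1}.
\]
The MLRP holds, and accepting the upper two types produces the record.
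\end{proof}

\subsection{A Note on Finite Samples}

Under the MLRP and threshold rules, $t_1\le t_0$ implies that $o_1\le o_0$ or $\rej\le\fail$. Each of these is a one-sided hypothesis about the odds ratio of a $2\times2$ table. The first table crosses group with repayment versus default, and the second crosses group with default versus rejection. For independent and identically distributed applicants, each hypothesis has a one-sided Fisher exact test. By the intersection--union principle \citep{berger}, the larger of the two $p$-values is valid for the null hypothesis $t_1\le t_0$ at every sample size. If the groups are labeled after seeing the data, doubling this $p$-value preserves its validity.

\end{document}
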